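# On the Variability of the Decoding Time of Feedback Codes: A Normal Approximation for Burnashev's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how variable the decoding time of a feedback code must be, and what it costs to make it less variable. We consider discrete memoryless channels with positive capacity and positive transition probabilities. For $M$ messages and error probability $\epsilon$, the answer is governed by a normal law with mean $\mu=\frac{\log M}{C}+\frac{\log(1/\epsilon)}{C_1}$ and variance $v=\frac{V\log M}{C^3}+\frac{V_1\log(1/\epsilon)}{C_1^3}$. Here $V$ is the minimal channel dispersion and $V_1$ is its analogue for Burnashev's constant $C_1$. When $\epsilon\le\min\{s^2,\mu\}/\mu^3$, we find the least mean decoding time among codes whose decoding time has variance at most $s^2$, to within $O(\log\mu+\log^+(1/s))$ channel uses. In particular, for $\epsilon\le\mu^{-3}$, a mean within $o(\sqrt\mu)$ of the optimum forces a variance of at least $(1-o(1))v$, and unit variance costs $(1+o(1))\sqrt{2v\log\mu}$ extra channel uses. If the two dispersions do not depend on the choice of optimal inputs, as for the binary symmetric channel, we also obtain the trade-off for arbitrary $\epsilon$.

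## I. Introduction

The largest benefits of feedback over a discrete memoryless channel (DMC) appear when the receiver may choose when to decode. Burnashev [2] showed that about
$$\mu=\frac{\log M}{C}+\frac{\log(1/\epsilon)}{C_1}\tag{1}$$
channel uses are then necessary and sufficient, on average, to convey one of $M$ messages with a small error probability $\epsilon$. Here $C$ is the capacity and $C_1$ is the largest divergence between two rows of the channel. Polyanskiy, Poor and Verdú [4] showed that the square-root penalty of fixed-length coding also disappears. Both results concern only the mean of the decoding time.

Lalitha and Javidi [1] asked how much the decoding time has to vary for such gains to appear. They introduced almost-fixed-length codes, which overrun their nominal length with exponentially small probability, and showed that these codes approach Burnashev's exponent although the variance of their decoding time vanishes. Error exponents therefore do not detect a constraint on the variance, and a finer scale is needed to see what the constraint costs.

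This paper finds that cost. We identify the best distribution of the decoding time, up to a logarithmic shift. For small $\epsilon$ it is normal, with mean $\mu$ and variance
$$v=\frac{V\log M}{C^3}+\frac{V_1\log(1/\epsilon)}{C_1^3}.\tag{2}$$
The dispersion $V$, which variable-length coding removes from the rate, thus reappears in the delay. No use of feedback reduces this variance without lengthening the mean.

**Example 1.** Send 200 bits with $\epsilon=10^{-12}$ over the binary symmetric channel (BSC) with cross-over probability $0.2$. Then $\mu\approx752$ and $\sqrt v\approx78$. In Section IV we compute the approximate cost of reducing this standard deviation.

Our contributions, all for DMCs with $C>0$ and positive transition probabilities, are as follows.

- We give a code whose decoding time is essentially at most normal with parameters $(\mu,v)$ (Theorem 1). For small $\epsilon$, no code has essentially smaller expected excess delay over any threshold. On *simple* channels, which are defined below and include the BSC, the same holds for every tail probability (Theorem 2).
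- We obtain the trade-off between the mean and the variance of the decoding time in closed form, with an explicit remainder. It holds on simple channels for every $\epsilon$ (Theorem 3), and on all our channels for small $\epsilon$ (Theorem 4).
- For $\epsilon\le\mu^{-3}$, every code with nearly optimal mean has variance at least $(1-o(1))v$. On simple channels its decoding time is asymptotically normal, whatever the encoder (Corollary 1).
- We find the leading loss from Burnashev's exponent for almost-fixed-length codes with a small overrun exponent and a sufficiently long deadline (Corollary 4).

### A. Related Work

Under a constraint on the mean alone, the logarithmic term of [4] was sharpened by Yavas and Tan [8] and by Yavas [9]. Moderate deviations were treated by Truong and Tan [10]. Other ways of limiting variability include a probabilistic delay guarantee [7], a small number of decoding times [11], and errors-and-erasures decoding [12]. Li and Tan [13] obtained second-order terms for sequential tests between two hypotheses, in which a variance like $V_1$ appears. Mahmood and Wagner [14] constrain the mean and variance of an input cost at fixed length. To our knowledge, the optimal trade-off under a variance constraint on the decoding time had not been determined.

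Variance zero corresponds to fixed-length coding with feedback. Wagner, Shende and Altuğ [6] proved the normal approximation for that case, with remainder $o(\sqrt\ell)$, when the dispersion is unique. Theorem 3 contains it, for our simple channels, with remainder $O(\log\ell)$.

Our codes are built from known parts: threshold decoding [4], and the confirmation phase of Yamamoto and Itoh [3] in the sequential form used in [8]. Abandoning the worst $\epsilon$ fraction of realizations is the device used for compression in [18]. The main work is in the converse. It follows the two-phase pattern of [2], [15], and it uses the observation of [6] that a good code has nearly capacity-achieving input frequencies. The comparison with a normal law is a Lindeberg argument in the manner of Bolthausen [16], with a quadratic correction suggested by the quantile inequalities of [17]. The new step is a running penalty that charges the encoder for each attempt to steer the variance.

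*Notation:* Logarithms are natural, $x^+=\max\{x,0\}$ and $(x)_+^2=(x^+)^2$. The variable $Z$ is standard normal and independent of everything else. It has density $\phi$, distribution function $\Phi$ and tail $Q=1-\Phi$. The letter $\kappa$ denotes a positive constant that depends only on the channel and may change from line to line. The same holds for constants in $O(\cdot)$, unless other parameters are declared fixed.

Section II defines the codes, Section III treats the distribution of the decoding time, and Section IV gives the mean–variance trade-off. Section V concludes. Proofs are in the Appendix.

## II. Types of Channel Codes

Consider a DMC with finite alphabets $\mathcal X,\mathcal Y$ and rows $P_x=\mathsf P_{Y|X}(\cdot|x)$. **Throughout, $C>0$ and $P_x(y)>0$ for all $x,y$.** Once unreachable outputs are deleted, the second condition says exactly that $C_1=\max_{x,x'}D(P_x\|P_{x'})$ is finite.

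Let $P^*$ be the capacity-achieving output distribution, and put
$$\imath(x,y)=\log\frac{P_x(y)}{P^*(y)},\qquad \delta_x=C-D(P_x\|P^*)\ge0,\qquad V_x=\mathrm{Var}_{P_x}\,\imath(x,Y).$$
Let $V$ and $\bar V$ be the minimum and maximum of $\sum_x\pi(x)V_x$ over capacity-achieving input distributions $\pi$. Let $V_1$ and $\bar V_1$ be the minimum and maximum of $\mathrm{Var}_{P_x}\log(P_x/P_{x'})$ over the pairs that attain $C_1$.

A log-likelihood ratio between distinct distributions of full support is not constant. Hence $V_x>0$ whenever $\delta_x=0$, both $V$ and $V_1$ are positive, and $\mu/\kappa\le v\le\kappa\mu$.

**Definition 1.** The channel is *simple* if $V=\bar V$ and $V_1=\bar V_1$.

The binary and $q$-ary symmetric channels are simple. So is every channel for which both optimizers are unique.

### A. Variable-Length Feedback Channel Codes

**Definition 2.** For $M\ge2$ and $\epsilon\in(0,1)$, an $(M,\epsilon)$ code consists of:

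1. common randomness $U$, independent of the message $W$, which is uniform on $\{1,\dots,M\}$;
2. encoders $X_t=f_t(U,W,Y^{t-1})$ for all $t\ge1$;
3. a finite stopping time $\tau$ of the filtration $\sigma(U,Y^t)$;
4. an estimate $\hat W$, computed from $(U,Y^\tau)$, with $\mathsf P(\hat W\ne W)\le\epsilon$.

**Fact 1** ([2], [4]). Under the constraint $\mathbb E\tau\le\ell$, the optimal error exponent at rate $R<C$ is $C_1(1-R/C)$. For fixed $\epsilon$, the largest $M$ satisfies $\log M=\ell C/(1-\epsilon)+O(\log\ell)$.

### B. Fixed-Length and Almost-Fixed-Length Feedback Channel Codes

A code has fixed length $\ell$ if $\tau=\ell$.

**Fact 2** ([6]). If $V=\bar V$ and $\epsilon$ is fixed, the largest $M$ at fixed length $\ell$ satisfies $\log M=\ell C-\sqrt{\ell V}Q^{-1}(\epsilon)+o(\sqrt\ell)$. If $V<\bar V$, feedback improves the second-order term.

Following [1], a code is $(\gamma,K)$-almost-fixed-length, with nominal length $\ell$, if $\mathsf P(\tau>\ell)\le e^{-\gamma\ell}$ and $\tau\le K\ell$. Let $\mathcal E_{\rm AFLF}(R,\gamma,K)$ be the supremum of those $E$ for which such codes exist, for all large $\ell$, with $M=\lceil e^{\ell R}\rceil$ and $\epsilon=e^{-\ell E}$.

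### C. Variance-Constrained Feedback Channel Codes

**Definition 3.** For $s\ge0$, let $\ell^*(M,\epsilon,s)$ be the infimum of $\mathbb E\tau$ over all $(M,\epsilon)$ codes with $\mathrm{Var}\,\tau\le s^2$.

Fact 1 describes the case $s=\infty$, and Fact 2 the case $s=0$. Neither fact is used in the proofs.

## III. Decoding Time of Feedback Codes

Let $\mu$ and $v$ be given by (1) and (2). The two theorems of this section are non-asymptotic. They hold for all $M\ge2$, all $\epsilon\in(0,1)$, and every value
$$\Lambda\ge\log(\mu+3)$$
of an accuracy parameter.

### A. Achievability: A Three-Phase Code

Fix a capacity-achieving $\pi$ that attains $V$, and a pair $(x_A,x_N)$ that attains $C_1$ and $V_1$. The common randomness supplies $M$ infinite codewords with i.i.d. symbols of law $\pi$.

1. *Phase I.* The codeword of $W$ is sent until the accumulated information density of some message $\tilde W$ reaches $\log M+\Lambda$. Ties are broken by the least index.
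2. *Phase II.* The transmitter repeats $x_A$ if $\tilde W=W$, and $x_N$ otherwise. The receiver outputs $\tilde W$ when the accumulated value of $\log(P_{x_A}/P_{x_N})$ reaches $\log(2/\epsilon)$.
3. *Phase III.* If there is no decision by time $\bar n=\lceil\mu+\kappa(\sqrt{v\Lambda}+\Lambda)\rceil$, the message is sent afresh with a fixed-length random code of error probability at most $\epsilon/2$.

**Theorem 1.** *There is an $(M,\epsilon)$ code with $\tau\le\kappa(\mu+\Lambda)$ such that, for all real $n$,*
$$\mathsf P(\tau>n)\le\mathsf P(\mu+\sqrt vZ+\kappa\Lambda>n)+e^{-\Lambda}.$$

The proof is in Appendix B.

### B. Converse

**Theorem 2.** *Every $(M,\epsilon)$ code satisfies, for all real $n$,*
$$\mathbb E(\tau-n)^+\ge\mathbb E(\mu+\sqrt vZ-\kappa\Lambda-n)^+-\kappa(\mu+\Lambda)\epsilon-e^{-\Lambda}.\tag{3}$$
*If the channel is simple, it also satisfies*
$$\mathsf P(\tau>n)\ge\mathsf P(\mu+\sqrt vZ-\kappa\Lambda>n)-\epsilon-e^{-\Lambda}.\tag{4}$$

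The proof is in Appendix C. The difficulty is that $V_x$ depends on $x$. After seeing how the transmission is going, the encoder can favor inputs of low or high variance, and a small change of input frequencies costs information only at second order. The proof shows that all such changes together gain $O(\Lambda)$ channel uses.

**Remark 1.** Fix $\delta\in(0,1)$ and let $\epsilon\le1/\mu$. On a simple channel, the least $n$ for which $\mathsf P(\tau>n)\le\delta$ can be achieved is $\mu+\sqrt v\,Q^{-1}(\delta)+O(\log\mu)$ as $\mu\to\infty$. Thus $v$ plays the role of a dispersion for Burnashev's theorem. By Fact 2, inequality (4) fails when $V<\bar V$, whereas (3) remains true.

## IV. Mean–Variance Trade-Off of Feedback Codes

For $b\in(-\infty,\infty]$ and real $a\le b$, define
$$H_{a,b}=(Z-a)\,\mathbf 1\{a<Z\le b\}.$$
In normalized time, $a+H_{a,b}$ describes the following rule. Wait until time $a$ in any case. If the transmission would finish after time $b$, abandon it at time $a$. Otherwise let it finish.

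For $\epsilon\in[0,1)$, put $b=Q^{-1}(\epsilon)$ and define $\Psi_\epsilon$ parametrically by
$$u=\mathrm{Var}\,H_{a,b},\qquad \Psi_\epsilon(u)=a+\mathbb EH_{a,b}.\tag{5}$$
With $p=\mathsf P(a<Z\le b)$, the derivatives of these two expressions in $a$ are $-2(1-p)\mathbb EH_{a,b}$ and $1-p$. So $u$ determines $a$, and $\Psi_\epsilon$ is decreasing and convex, with
$$\Psi_\epsilon'(u)=-\frac1{2\,\mathbb EH_{a,b}}\qquad(a<b).\tag{6}$$
If $\epsilon>0$, then $u$ ranges over $[0,\infty)$ and $\Psi_\epsilon(0)=Q^{-1}(\epsilon)$. If $\epsilon=0$, then $u$ ranges over $(0,1)$, and we set $\Psi_0(u)=0$ for $u\ge1$.

**Theorem 3 (Arbitrary error probability).** *Let the channel be simple, and let $M\ge2$, $\epsilon\in(0,1)$ and $s\ge0$. Let $a$ correspond to $u=s^2/v$ in (5). Then*
$$\left|\ell^*(M,\epsilon,s)-\mu-\sqrt v\,\Psi_\epsilon(s^2/v)\right|\le\kappa\left(\log(\mu+3)+a^2\right).$$

**Theorem 4 (Small error probability).** *Let $M\ge2$, $s>0$ and $\epsilon\le\min\{s^2,\mu\}/\mu^3$. Whether or not the channel is simple,*
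$$\left|\ell^*(M,\epsilon,s)-\mu-\sqrt v\,\Psi_0(s^2/v)\right|\le\kappa\left(\log(\mu+3)+\log^+(1/s)\right).$$

These theorems are proved in Appendices D and E, and the corollaries below in Appendix F. The logarithm in Theorem 3 cannot be removed. For the BSC with $s=0$, the term $\frac12\log\ell$ of [5] is achievable even without feedback.

**Corollary 1.** *Consider any sequence of codes with $\mu\to\infty$, $\epsilon\le\mu^{-3}$ and $\mathbb E\tau\le\mu+o(\sqrt\mu)$. Then $\mathrm{Var}\,\tau\ge(1-o(1))v$. If the channel is simple, $(\tau-\mu)/\sqrt v$ converges in distribution to $Z$.*

The next corollary gives the cost of the vanishing variance considered in [1].

**Corollary 2.** *If $\mu\to\infty$, $s^2=o(\mu)$, $\log^+(1/s)=o(\mu)$ and $\epsilon\le s^2/\mu^3$, then*
$$\ell^*(M,\epsilon,s)=\mu+(1+o(1))\sqrt{2v\log(v/s^2)}.$$

**Corollary 3.** *Fix a simple channel, $\epsilon\in(0,1)$ and $\sigma\ge0$. Under the constraints $\mathbb E\tau\le\ell$ and $\mathrm{Var}\,\tau\le\sigma^2\ell$, the largest $M$ satisfies*
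$$\log M=\ell C-\sqrt{\ell V}\,\Psi_\epsilon(\sigma^2C^2/V)+O(\log\ell).$$

**Corollary 4.** *There is a $K_0$, depending only on the channel, such that for fixed $K\ge K_0$ and $R\in(0,C)$, as $\gamma\downarrow0$,*
$$\mathcal E_{\rm AFLF}(R,\gamma,K)=C_1\Big(1-\frac RC\Big)-C_1\sqrt{2\gamma\Big[\frac RC\frac V{C^2}+\Big(1-\frac RC\Big)\frac{V_1}{C_1^2}\Big]}+O(\gamma).$$

**Example 1 (Revisited).** The main terms of Theorem 4 give the following values. The remainder is omitted, so these are approximations and not bounds.

| Standard deviation $s$ | 78 | 67 | 45 | 20 | 6 |
|---|---|---|---|---|---|
| $\mu+\sqrt v\,\Psi_0(s^2/v)$ | 752 | 759 | 783 | 836 | 908 |

## V. Conclusion and Future Work

For small error probabilities, a variance of about $v$ is necessary and sufficient to bring the mean decoding time within $o(\sqrt\mu)$ of its optimum. Any smaller variance has the cost given by $\Psi_0$, and imposing a minimum decoding time attains that cost up to the stated remainder.

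Three cases are not covered. The first is channels with zero transition probabilities. The second is channels that are not simple, when $\epsilon$ is not small. The third is stop-feedback coding. The code behind Theorem 3 has the transmitter announce which transmissions to abandon, and we do not know whether the receiver can make that choice equally well on its own.

## Appendix

Call a quantity *negligible*, written "negl", if it is at most $\kappa(\mu+\Lambda)^\kappa e^{-\Lambda}$. Since $\Lambda\ge\log(\mu+3)$, replacing $\Lambda$ by a large constant multiple makes such a quantity smaller than the original $e^{-\Lambda}$. It therefore suffices to prove Theorems 1 and 2 with negligible terms in place of $e^{-\Lambda}$. It also suffices to treat integers $n\ge0$. We write
$$i_t=\sum_{j\le t}\imath(X_j,Y_j),\qquad \nu_0=V/C^2,\qquad \nu_1=V_1/C_1^2,\qquad \nu=\min\{\nu_0,\nu_1\}.$$

### A. Comparison with a Skewed Normal Variable

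**Lemma 1.** *For each $B\ge1$ there are constants $A,A',w_*\ge1$ with the following property. Put $G_w=\sqrt wZ-AZ^2$. Let $\xi,\omega$ be random variables with*
$$|\xi|,|\omega|\le B,\qquad \mathbb E\xi^2\ge1/B,\qquad d:=\mathbb E\xi\ge0,$$
*and put $\eta=\mathbb E[\omega+\xi^2]$. Suppose that either*

*(a) $\varphi(x)=\mathbf 1\{x>0\}$ and $|\eta|\le B\sqrt d$, or*

*(b) $\varphi(x)=x^+$ and $\eta\ge-B\sqrt d$.*

*Then for all $w\ge w_*$ and all real $x$,*
$$\mathbb E\varphi(x+\xi+A'/w+G_{w+\omega})\ge\mathbb E\varphi(x+G_w)-(|x|+w)e^{-w/A'}.$$

*Proof.* Assume first that $|\eta|\le B\sqrt d$. We show that for every $x$,
$$\mathsf P(\xi+A'/w+G_{w+\omega}\le x)\le\mathsf P(G_w\le x)+e^{-w/A'}.\tag{7}$$
We choose $A\ge B$ first, and $A',w_*$ afterwards. The function $q_w(z)=\sqrt wz-Az^2$ increases for $z\le\sqrt w/(2A)$. Put $h=w^{-1/2}$.

Suppose that $x=q_w(z)$, where $y=hz$ satisfies $|y|\le1/(8A)$. Choose $B_1$, depending only on $B$, so that
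$$\int_0^Se^{-yt-h^2t^2/2}\,dt\le S-\frac{yS^2}2+B_1(y^2+h^2)\qquad\text{for }|S|\le3B.\tag{8}$$
Define
$$\alpha=(1-2Ay)^{-1}\in[\tfrac45,\tfrac43],\qquad S_0=-\alpha(\xi+\omega y/2),\qquad S=S_0-2B_1h^2.$$
For large $w$ we have $|S_0|,|S|\le3B$. Expanding the square root gives
$$q_{w+\omega}(z+hS)=x+\frac{\omega y}2+(1-2Ay)S+O(h^2)=x-\xi+O(h^2),$$
with constants depending on $A$ and $B$. For large $A'$, the left side of (7) is therefore at most $\mathbb E\Phi(z+hS)+Q(\sqrt w/(4A))$.

The difference $\Phi(z+hS)-\Phi(z)$ equals $h\phi(z)$ times the integral in (8). The function $t-yt^2/2$ has slope at least $1/2$ on $|t|\le3B$, so that integral is at most $S_0-yS_0^2/2+B_1y^2$. Using $\alpha-1=2A\alpha y$, we obtain
$$\mathbb E\Big[S_0-\frac{yS_0^2}2\Big]\le-\alpha\Big(d+\frac{y\eta}2\Big)-A\alpha^2y^2\,\mathbb E\xi^2+B_2y^2,$$
where $B_2$ depends only on $B$. Now $d+y\eta/2\ge-B^2y^2/16$ and $\mathbb E\xi^2\ge1/B$. So the right side is at most $-B_1y^2$ when $A$ is large in terms of $B$. Hence
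$$\mathbb E\Phi(z+hS)\le\Phi(z)\le\mathsf P(G_w\le x),$$
which proves (7) for these $x$.

For $x$ above this range, $\mathsf P(G_w\le x)\ge1-Q(\sqrt w/(8A))$. For $x$ below it, the left side of (7) is at most its value at the lower endpoint, which is at most $2Q(\sqrt w/(8A))$. Thus (7) holds for all $x$, and case (a) follows. Since $G_w\le w$, integrating (7) gives the conclusion for $\varphi(x)=x^+$ as well.

Finally suppose only that $\eta\ge-B\sqrt d$. The pair $(\xi,\omega-\eta^+)$ satisfies the two-sided hypothesis with $3B^2$ in place of $B$, so we use the constants for $3B^2$ throughout. For convex $\varphi$, conditioning on $|Z|$ shows that $\mathbb E\varphi(x+G_w)$ is nondecreasing in $w$. Restoring $\omega$ therefore cannot decrease the left side. ∎

From now on, $n\le\kappa(\mu+\Lambda)$ is a nonnegative integer and
$$m=\lceil\kappa_1\Lambda\rceil,\qquad k_t=n+m-t\quad(0\le t\le n),$$
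where the constant $\kappa_1$ is large. In each application, $B$ depends only on the channel and not on $\kappa_1$.

**Lemma 2.** *Let $(F_t,w_t)$ be adapted, and let $T\le n$ be a stopping time. Let $F_0$, $w_0$ and $x$ be deterministic and of size $O(\mu+\Lambda)$. Suppose that $w_t\ge k_t/B$ for $t\le T$. Suppose also that on $\{t<T\}$ the increments $\xi=F_{t+1}-F_t$ and $\omega=w_{t+1}-w_t$ satisfy, given the past, the hypotheses of Lemma 1 for $\varphi$. Then*
$$\mathbb E\varphi(F_T+G_{w_T}-x)\ge\mathbb E\varphi(F_0+G_{w_0}-x-\kappa\Lambda)-\mathrm{negl}.$$

*Proof.* We have $A'\sum_{t<T}1/w_t\le A'B(1+\log(n+1))\le\kappa\Lambda$. Apply Lemma 1 at each step, at the point $F_t-x-\kappa\Lambda+A'\sum_{j<t}1/w_j$, and sum. There are at most $n$ error terms, each of size $O(\mu+\Lambda)e^{-m/(A'B)}$. ∎

We also use the following observation. If $F_0=\mu+O(\Lambda)$ and $w_0=v+O(\sqrt{v\Lambda}+\Lambda)$, then $\sqrt{w_0}=\sqrt v+O(\sqrt\Lambda)$, and so
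$$F_0\pm G_{w_0}=\mu\pm\sqrt vZ+O(\Lambda)\quad\text{on }\{|Z|\le\sqrt{2\Lambda}\}.\tag{9}$$
The complementary event contributes negligibly to all expectations below.

*Forecast of a passage time.* Let $\lambda_0=\log M+O(\Lambda)$ and $\lambda_1=\log(1/\epsilon)+O(\Lambda)$ be nonnegative. Let $J_t$ be an adapted process with bounded increments and $J_0=-\lambda_0$. Define
$$T_0=\inf\{t:J_t\ge0\},\qquad T^*=\inf\{t\ge T_0:J_t-J_{T_0}\ge\lambda_1\},\qquad T=T^*\wedge n,$$
$$r^0_t=-\frac{J_{t\wedge T_0}}C,\qquad r^1_t=\frac{\lambda_1-J_t+J_{t\wedge T_0}}{C_1},\qquad r_t=r^0_t+r^1_t.$$
Given an adapted process $\vartheta_t$ with $\vartheta_0=0$ and $|\vartheta_t|\le\nu/2$, put
$$F_t=t+r_t,\qquad w_t=(\nu-\vartheta_t)k_t+(\nu_0-\nu)r^0_t+(\nu_1-\nu)r^1_t.\tag{10}$$
Here $F_t$ forecasts $T^*$, and $w_t$ tracks the variance still to come.

For $t\le T^*$ we have $r^0_t,r^1_t\ge-\kappa$, and $r_{T^*}\le0$ when $T^*$ is finite. Consequently
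$$k_t/\kappa\le w_t\le\kappa(k_t+r_t^+)\qquad(t\le T).\tag{11}$$
The initial values are
$$F_0=\mu+O(\Lambda),\qquad w_0=v+\nu(n-\mu)+O(\Lambda).\tag{12}$$

### B. Proof of Theorem 1

For a wrong message, the exponential of the information density is a martingale of mean one. By Ville's inequality, the probability that some wrong message ever reaches the threshold of Phase I is at most $e^{-\Lambda}$. By the same inequality, a wrong $\tilde W$ is accepted in Phase II with probability at most $\epsilon/2$. By the random coding bound [19], Phase III needs at most $\kappa\mu$ symbols. So the error probability is at most $\epsilon$, and $\tau\le\kappa(\mu+\Lambda)$.

Take $\lambda_0=\log M+\Lambda$, $\lambda_1=\log(2/\epsilon)$ and $\vartheta=0$. Until $T_0$, let the increments of $J$ be those of $i_t$, which have mean $C$ and variance $V$. Afterwards let them be $\log(P_{x_A}/P_{x_N})$ under input $x_A$, with mean $C_1$ and variance $V_1$. If no wrong message reaches the threshold and $T^*\le\bar n$, then $\tau=T^*$. Hence
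$$\mathsf P(\tau>n)\le\mathsf P(T^*>n\wedge\bar n)+e^{-\Lambda}.$$

The process $F$ is a martingale with bounded increments, and $T^*>\bar n$ implies $F_{\bar n}\ge\bar n-\kappa$. Azuma's inequality gives $\mathsf P(T^*>\bar n)\le e^{-\Lambda}$ if the constant in $\bar n$ is large. This settles $n\ge\bar n$. The theorem is trivial for $n\le\mu-\sqrt{2v\Lambda}$.

For the remaining $n$, (9) applies by (12). In both phases $d=\eta=0$, so Lemma 2 applied to $(-F,w)$ gives
$$\mathsf P(F_T-G_{w_T}\ge x)\le\mathsf P(F_0-G_{w_0}+\kappa\Lambda\ge x)+\mathrm{negl}.\tag{13}$$
On $\{T^*>n\}$ we have $F_T-G_{w_T}\ge n-m-\kappa$ unless $\sqrt{w_n}Z>m+r_n^+$. By (11), the latter event has negligible probability. Take $x=n-m-\kappa$ in (13) and use (9). ∎

### C. Proof of Theorem 2

**Lemma 3.** *(a) There is a function $g$ on $\mathcal X$ with $g(x)\le V_x-V$, and with equality for all $x$ if $V=\bar V$, such that for all nonnegative weights $\pi(x)$,*
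$$\Big|\sum_x\pi(x)g(x)\Big|\le\kappa\sum_y\Big|\sum_x\pi(x)\big(P_x(y)-P^*(y)\big)\Big|+\kappa\sum_x\pi(x)\delta_x.$$

*(b) Let $\bar P$ be a convex combination of rows, and put $\Delta=C_1-D(P_x\|\bar P)$. Then $\Delta\ge0$ and*
$$V_1-\kappa\sqrt\Delta\le\mathrm{Var}_{P_x}\log(P_x/\bar P)\le\bar V_1+\kappa\sqrt\Delta.$$

*Proof.* (a) Put $\mathbf c(x)=(P_x-P^*,\delta_x)\in\mathbb R^{|\mathcal Y|+1}$. A distribution $\pi$ achieves capacity exactly when $\sum_x\pi(x)\mathbf c(x)=0$. Linear programming duality gives vectors $\mathbf h_\pm$ with
$$V+\mathbf h_-\cdot\mathbf c(x)\le V_x\le\bar V+\mathbf h_+\cdot\mathbf c(x)\qquad\text{for all }x.$$
Take $g(x)=V_x-V$ if $V=\bar V$, and $g(x)=\mathbf h_-\cdot\mathbf c(x)$ otherwise. In both cases $g$ lies between two linear functions of $\mathbf c$, which gives the bound.

(b) Write $\bar P=\sum_{x'}\alpha(x')P_{x'}$. The logarithm is strongly concave on $(0,1]$ and the entries of $P_x$ are bounded below, so
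$$\Delta\ge\sum_{x'}\alpha(x')\Big[C_1-D(P_x\|P_{x'})+\kappa^{-1}\|P_{x'}-\bar P\|_2^2\Big].$$
Choose $x'$ with $\alpha(x')\ge1/|\mathcal X|$. Then $\|P_{x'}-\bar P\|_2\le\kappa\sqrt\Delta$. Moreover, either $(x,x')$ attains $C_1$ or $\Delta\ge1/\kappa$. The variance is a bounded Lipschitz function of $\bar P$, so the claim holds in both cases. ∎

For a real sequence $\zeta$ and $0\le t\le n$, define
$$\theta_t(\zeta)=\sum_{j=1}^t\frac{\zeta_j}{k_j},\qquad N_t(\zeta)=\sum_{j<t}\theta_j(\zeta)^2+k_t\,\theta_t(\zeta)^2.$$

**Lemma 4.** *We always have $N_t(\zeta)\le6\sum_{j\le t}\zeta_j^2$. If $\zeta$ is a martingale difference sequence with $|\zeta_j|\le1$, then $\mathbb Ee^{N_t(\zeta)/8}\le2(n+1)$.*

*Proof.* Expanding $k_j\theta_j^2$ gives the identity
$$N_t=\sum_{j=1}^t\big(2\theta_{j-1}\zeta_j+\zeta_j^2/k_j\big).$$
Since $2\theta\zeta\le\theta^2/2+2\zeta^2$, we get $N_t\le N_t/2+3\sum_j\zeta_j^2$. The identity also gives
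$$\frac{N_t}8\le\sum_{j=1}^t\Big(\frac{\theta_{j-1}\zeta_j}2-\frac{\theta_{j-1}^2}8\Big)+\frac14\sum_{j=1}^t\frac1{k_j}.$$
By Hoeffding's lemma, the exponential of the first sum has mean at most one. The last sum is at most $1+\log(n+1)$. ∎

Now fix a code. We may assume $n\le\mu+\sqrt{2v\Lambda}$, since otherwise the normal terms in (3) and (4) are negligible. We use the filtration $\mathcal F_t=\sigma(U,W,Y^t)$.

Let $p_t$ be the receiver's posterior probability of the true message, and put
$$L_t=\log\frac{p_t}{1-p_t},\qquad \Omega_t=\log\frac{\mathsf P(Y^t|U)}{\prod_{j\le t}P^*(Y_j)}.$$
Bayes' rule gives
$$\log p_t=-\log M+i_t-\Omega_t,\qquad L_{t+1}-L_t=\log\frac{P_{X_{t+1}}(Y_{t+1})}{\bar P_t(Y_{t+1})}.\tag{14}$$
Here $\bar P_t$ is the posterior mixture of the rows used by the other messages, and it is $\mathcal F_t$-measurable. Write $\theta_t$ and $N_t$ for the quantities above when $\zeta_j=g(X_j)/C^2$.

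**Step 1: Steering the variance costs information.** We claim that there is a constant $\beta>0$ such that, outside an event of negligible probability,
$$\beta N_u\le\Omega_t+\frac12\sum_{j\le t}\delta_{X_j}+3\Lambda\qquad\text{for all }u\le n\text{ and all }t\ge u.\tag{15}$$

For each $y$, put $\zeta^y_j=\mathbf 1\{Y_j=y\}-P^*(y)$ and $\tilde\zeta^y_j=\mathbf 1\{Y_j=y\}-P_{X_j}(y)$. The second sequence is a martingale difference sequence. The first is one when the outputs are i.i.d. with law $P^*$. Lemma 4 and a change of measure give
$$\mathbb Ee^{N_u(\tilde\zeta^y)/8}\le2(n+1),\qquad \mathbb Ee^{N_u(\zeta^y)/8-\Omega_u}\le2(n+1).$$
Also, $e^{-\Omega_t}$ is a martingale in the receiver's filtration. Use the inequalities of Markov and Ville, with a union bound over $u$ and $y$. Outside an event of negligible probability, for all $y$, $u\le n$ and $t\ge u$,
$$N_u(\tilde\zeta^y)\le8\Lambda,\qquad N_u(\zeta^y)\le8(\Omega_u+\Lambda),\qquad \Omega_u\le\Omega_t+\Lambda.$$

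Lemma 3(a) gives, for every $j$,
$$|\theta_j|\le\kappa\sum_y\big(|\theta_j(\zeta^y)|+|\theta_j(\tilde\zeta^y)|\big)+\kappa\,\theta_j(\delta_X).$$
Square and sum these inequalities, and apply the first part of Lemma 4 to the bounded sequence $\delta_X$. This gives
$$N_u\le\kappa\Big[(\Omega_u+\Lambda)+\Lambda+\sum_{j\le u}\delta_{X_j}\Big].$$
The three terms in brackets are nonnegative, so (15) follows with $\beta=1/(2\kappa)$.

**Step 2: A passage time that precedes decoding.** We define a process $J$, with $T_0$ and $T^*$ as in Appendix A. Put
$$T_\theta=n\wedge T_0\wedge\inf\{t:|\theta_t|\ge\nu/4\},\qquad \vartheta_t=\theta_{t\wedge T_\theta}.$$
Since $m$ is large, $|\vartheta_t|\le\nu/2$. Let $\hat J_0=-\lambda_0$, and set
$$\hat J_{t+1}-\hat J_t=\begin{cases}\imath(X_{t+1},Y_{t+1})+\frac12\delta_{X_{t+1}},&t<T_0,\\ L_{t+1}-L_t,&t\ge T_0,\end{cases}\qquad J_t=\hat J_t-\beta\sum_{j<t\wedge n}\vartheta_j^2.$$
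These definitions are recursive in $t$. The increments of $J$ are bounded by a constant $B_0$. Choose
$$\lambda_0=(\log M-4\Lambda-B_0-1)^+,\qquad \lambda_1=(\log(1/\epsilon)-\Lambda)^+.$$
Since $k_u\ge n-u$, we have
$$\hat J_t-\beta N_{t\wedge T_\theta}\le J_t.\tag{16}$$

We claim that (15) implies
$$L_t<\log(1/\epsilon)-\Lambda\qquad\text{for all }t<T^*.\tag{17}$$
Suppose that $\lambda_0>0$. For $t\le T_0$, (14) and (15) give
$$\log p_t\le\hat J_t-\beta N_{t\wedge T_\theta}-\Lambda-B_0-1.$$
By (16) and $J_t\le B_0$, the right side is at most $-1$. Hence $L_t\le\log p_t+1$, and
$$L_t\le\hat J_t-\beta N_{t\wedge T_\theta}-\Lambda-B_0.$$
After $T_0$ both sides have the same increments, so this holds for all $t$. By (16), $L_t\le J_t-\Lambda-B_0$.

For $t<T_0$ this gives $L_t<-\Lambda$. For $T_0\le t<T^*$ it gives $L_t\le J_t-J_{T_0}<\lambda_1$, and such $t$ exist only if $\lambda_1>0$. If instead $\lambda_0=0$, then $T_0=0$, $\vartheta=0$ and $L_0\le0$, so again $L_t\le J_t<\lambda_1$ for $t<T^*$. This proves (17).

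Let $\hat p$ be the posterior probability of $\hat W$ at time $\tau$. For any $c$,
$$\mathsf P(\hat W=W,\ L_\tau<c)=\mathbb E\big[\hat p\,\mathbf 1\{\hat p<e^c(1-\hat p)\}\big]\le e^c\epsilon.$$
Taking $c=\log(1/\epsilon)-\Lambda$, we conclude that
$$\mathsf P(\tau<T^*)\le\epsilon+\mathrm{negl}.\tag{18}$$

**Step 3: The hypotheses of Lemma 2.** Define $F$ and $w$ by (10). Their increments $\xi,\omega$ are bounded, because the increment of $\vartheta_tk_t$ is $g(X_{t+1})C^{-2}\mathbf 1\{t<T_\theta\}-\vartheta_t$. Let $t<T$, condition on $\mathcal F_t$, and put $x=X_{t+1}$. There are three cases.

*If $t<T_\theta$*, then
$$d=\frac{\delta_x/2+\beta\vartheta_t^2}C,\qquad \mathbb E\xi^2=\frac{V_x}{C^2}+d^2,\qquad \eta=\frac{V_x-V-g(x)}{C^2}+\vartheta_t+O(d).$$
Here $|\vartheta_t|+d\le\kappa\sqrt d$. By Lemma 3(a), $\eta\ge-\kappa\sqrt d$, and $|\eta|\le\kappa\sqrt d$ on a simple channel. Either $\delta_x>0$ or $V_x>0$, so $\mathbb E\xi^2\ge1/\kappa$.

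*If $T_\theta\le t<T_0$*, the formula for $d$ is the same and $|\vartheta_t|\ge\nu/4$. So $d\ge1/\kappa$, and all the hypotheses follow from boundedness.

*If $t\ge T_0$*, put $\Delta=C_1-D(P_x\|\bar P_t)$ and $V'=\mathrm{Var}_{P_x}\log(P_x/\bar P_t)$. Then
$$d=\frac{\Delta+\beta\vartheta_t^2}{C_1},\qquad \mathbb E\xi^2=\frac{V'}{C_1^2}+d^2,\qquad \eta=\frac{V'-V_1}{C_1^2}+\vartheta_t+O(d).$$
Lemma 3(b) gives the same conclusions as in the first case.

Thus Lemma 2 applies to $\varphi(x)=x^+$ on every channel, and to $\varphi(x)=\mathbf 1\{x>0\}$ on a simple channel. It gives the first inequality in
$$\begin{aligned}\mathbb E\varphi(F_T+G_{w_T}-n-m)&\ge\mathbb E\varphi(F_0+G_{w_0}-n-\kappa\Lambda)-\mathrm{negl}\\&\ge\mathbb E\varphi(\mu+\sqrt vZ-n-\kappa'\Lambda)-\mathrm{negl}.\end{aligned}\tag{19}$$

For the second inequality, (12) gives $\sqrt{w_0}\le\sqrt v+O(\sqrt\Lambda)$. Suppose that $n<\mu-\sqrt{2v\Lambda}-\kappa_2\Lambda$, with $\kappa_2$ large. Then $F_0+G_{w_0}-n-\kappa\Lambda$ is positive on $\{|Z|\le\sqrt{2\Lambda}\}$, and so is its mean plus $\sqrt vZ$. Since $\varphi$ is affine on the positive half-line, these two variables give the same expectation up to a negligible term. For all other $n$, use (9).

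**Step 4: Proof of (4).** On $\{T^*\le n\}$ we have $F_T-n-m\le-k_T$, $w_T\le\kappa k_T$ and $k_T\ge m$. This event therefore contributes negligibly to the left side of (19), for either $\varphi$.

For the indicator, that left side is thus at most $\mathsf P(T^*>n)+\mathrm{negl}$. By (18), $\mathsf P(T^*>n)\le\mathsf P(\tau>n)+\epsilon+\mathrm{negl}$. This proves (4).

**Step 5: Proof of (3).** We may assume $\mathbb E\tau<\infty$. On $\{T^*>n\}$, put $r=r_n^+$. By (11), the conditional contribution to the left side of (19) is at most
$$\mathbb E\big(r-m+\sqrt{\kappa(m+r)}\,Z\big)^+.$$
This is negligible if $r\le m/2$. If $r>m/2$, it is at most $r+\mathbb E(\sqrt{3\kappa r}Z-r)^+=r+\mathrm{negl}$. So it remains to bound $\mathbb E[r_n^+;\,T^*>n]$.

The formulas for $d$ remain valid after time $n$ without the penalty term. Hence $F$ is a submartingale with bounded increments at all times. Apply optional stopping between $n$ and $\tau'=(\tau\vee n)\wedge T^*$, on the event $\{T^*>n,\ r_n>0\}$. Since $r_{T^*}\le0$,
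$$\mathbb E[r_n^+;\,T^*>n]\le\mathbb E(\tau-n)^++\mathbb E[r_{\tau'}^+;\,\tau\vee n<T^*].$$

After time $n$, $e^{-J_t}$ is a supermartingale. So $S=\sup_{t\ge n}(J_n-J_t)$ satisfies $\mathsf P(S>x)\le e^{-x}$. For $t\ge n$ we have $r_t\le\kappa(\mu+\Lambda+S)$. The last expectation is therefore at most
$$\kappa(\mu+2\Lambda)\,\mathsf P(\tau<T^*)+\kappa\,\mathbb E(S-\Lambda)^+.$$
By (18), this is at most $\kappa(\mu+\Lambda)\epsilon+\mathrm{negl}$. Together with (19), this proves (3). ∎

### D. Achievability in Theorems 3 and 4

Any random variable $\chi$ with finite variance satisfies
$$\mathbb E(\chi-x)_+^2\le\mathrm{Var}\,\chi+(\mathbb E\chi-x)_+^2,\tag{20}$$
because $(\chi-x)^+\le|\chi-\min\{x,\mathbb E\chi\}|$.

Given $a$, we take
$$\Lambda=\kappa_0\big(\log(\mu+3)+a^2\big)\tag{21}$$
with $\kappa_0$ large. Then
$$|Q(z\pm v^{-1/2})-Q(z)|\ge e^{-2\Lambda/3}\qquad\text{for }|z|\le\sqrt\Lambda,\tag{22}$$
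and $e^{-2\Lambda/3}$ exceeds the negligible quantities below.

**Proposition 1.** *Let $b\in[Q^{-1}(\epsilon),\infty]$, let $a\le b$ be real, and put $H=H_{a,b}$. There is an $(M,\epsilon)$ code with*
$$\mathbb E\tau\le\mu+\sqrt v(a+\mathbb EH)+\kappa\Lambda,\qquad \mathrm{Var}\,\tau\le v\,\mathrm{Var}\,H+\kappa\sqrt v\,\mathbb EH.$$

*Proof.* Put $\Gamma=\sqrt vH$. We construct a code with decoding time $n_0+\chi$, where $n_0\le\mu+a\sqrt v+\kappa\Lambda$ is deterministic, $\chi\ge0$, and
$$\mathbb E\chi\le\mathbb E\Gamma+1,\qquad \mathbb E(\chi-x)_+^2\le\mathbb E(\Gamma-x)_+^2+\kappa\,\mathbb E\Gamma\quad(x\ge0).\tag{23}$$

This suffices. Let $x\ge0$ be the least number with $\mathbb E(\chi\vee x)\ge\mathbb E\Gamma$. Then $x\le\mathbb E\Gamma$, and
$$\mathrm{Var}(\chi\vee x)\le\mathbb E(\chi-x)_+^2-(\mathbb E\Gamma-x)^2\le\mathrm{Var}\,\Gamma+\kappa\,\mathbb E\Gamma.$$
Let the receiver withhold its decision until time $n_0+\lceil x\rceil$. Rounding $x$ up does not increase the variance, and the mean is at most $n_0+\mathbb E\Gamma+2$.

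*Case 1: $b>\sqrt\Lambda$.* Take the code of Theorem 1, with decoding time $\tau_0$, and withhold its decision until $n_0=\lceil\mu+a\sqrt v+\kappa\Lambda\rceil\ge0$. Then $\chi=(\tau_0-n_0)^+\le\kappa(\mu+\Lambda)$ and
$$\mathsf P(\chi>x)\le\mathsf P(\Gamma>x)+2e^{-\Lambda/2}\qquad(x\ge0).$$
Integrate this inequality. The resulting errors are at most $\kappa(\mu+\Lambda)^2e^{-\Lambda/2}$. This is at most $\min\{1,\mathbb E\Gamma\}$, because $\mathbb EH\ge\phi(|a|+1)/2$. So (23) holds.

*Case 2: $b\le\sqrt\Lambda$.* Now $\log(1/\epsilon)=O(\Lambda)$, so $\mu=C^{-1}\log M+O(\Lambda)$ and $v=\nu_0\mu+O(\Lambda)$. We use only the codebook and the threshold $\lambda_0=\log M+\Lambda$ of Phase I.

Put $n=\lceil(\mu+a\sqrt v)^+\rceil$. Lemma 2 gives (13) with $F_t=t+(\lambda_0-i_t)/C$, $w_t=\nu_0k_t$ and $T=n$. Together with (9), this shows that
$$\mathsf P\Big(\frac{\lambda_0-i_n}C>\sqrt v(z-a)+\kappa\Lambda\Big)\le Q(z)+\mathrm{negl}\qquad(a\le z\le b).$$
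Let $n'=n+\lceil\kappa_3\Lambda\rceil$ and $\rho=(\lambda_0-i_{n'})/C$. By Hoeffding's inequality, $i_{n'}-i_n\ge C(n'-n)/2$ except with negligible probability, once $\kappa_3$ is large.

Let $c\ge1$ be a constant that bounds $|\imath|/C$. By (22), for large $\kappa_3$,
$$\mathsf P\big(\rho+c>\sqrt v(z-a)\big)\le Q(z)-2e^{-\Lambda}\qquad(a\le z\le b).\tag{24}$$
Let $\mathcal A$ be the event of probability exactly $Q(b)-2e^{-\Lambda}$ on which $\rho$ is largest, with ties broken by common randomness. The transmitter knows at time $n'$ whether $\mathcal A$ has occurred. By (24), the variable
$$\tilde\rho=(\rho+c)\,\mathbf 1\{\rho>0\}\,\mathbf 1_{\mathcal A^c}$$
is stochastically dominated by $\Gamma$.

After $n'$ symbols, the transmitter sends the flag "continue" if $\tilde\rho>0$, and "stop" otherwise. It uses a repetition code of length $O(\Lambda)$ and error probability at most $e^{-\Lambda}$. Let $n_0$ be the time at which the flag ends.

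On reading "stop", the receiver outputs a message whose information density is at least $\lambda_0$, or an arbitrary message if there is none. On reading "continue", the codeword is resumed until there is such a message. If $\sqrt v(b-a)\le c$, then $\tilde\rho=0$ almost surely. In that case the receiver always stops, $\chi=0$, and (23) is trivial.

An error requires the event $\mathcal A$, a misread flag, or a wrong message reaching the threshold. So the error probability is at most $Q(b)\le\epsilon$.

Given $\rho>0$, let $\chi'$ be the number of further symbols that the true message needs to reach the threshold. Wald's identities give
$$\mathbb E[\chi'|\rho]\le\rho+c,\qquad \mathrm{Var}(\chi'|\rho)\le\kappa(\rho+c).$$
Since $|\rho|\le\kappa(\mu+\Lambda)$ always, a misread flag contributes negligibly to the first two moments of $\chi$. By (20),
$$\mathbb E\chi\le\mathbb E\tilde\rho+\mathrm{negl},\qquad \mathbb E(\chi-x)_+^2\le\mathbb E\big[(\tilde\rho-x)_+^2+\kappa\tilde\rho\big]+\mathrm{negl}.$$
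When $\sqrt v(b-a)>c$, we have $\mathbb E\Gamma\ge\phi(\sqrt\Lambda)/(2\sqrt v)$, which exceeds the negligible terms. Stochastic domination now gives (23). ∎

We next remove the extra term in the variance. Put $u=\mathrm{Var}\,H_{a,b}$. If $u=0$, there is nothing to remove. Otherwise, by continuity, there is an $a'\in(a,b)$ with
$$\mathrm{Var}\,H_{a',b}+\kappa\,\mathbb EH_{a',b}/\sqrt v=u.$$
By convexity and (6),
$$a'+\mathbb EH_{a',b}\le a+\mathbb EH_{a,b}+\frac\kappa{2\sqrt v}.$$
In particular $|a'|\le|a|+O(1)$. Proposition 1, applied at $a'$, therefore yields a code with
$$\mathrm{Var}\,\tau\le v\,\mathrm{Var}\,H_{a,b},\qquad \mathbb E\tau\le\mu+\sqrt v(a+\mathbb EH_{a,b})+O\big(\log(\mu+3)+a^2\big).\tag{25}$$
With $b=Q^{-1}(\epsilon)$, this is the upper bound in Theorem 3.

For Theorem 4, take $b=\infty$ and let $a$ correspond to $u=s^2/v$, with $a=-\infty$ if $u\ge1$. If $a<-\sqrt{\log(\mu+3)}$, raise it to that value. This lowers the variance and adds $O(1)$ to the main term of the mean. If $a>0$, then $u\le e^{-a^2/2}$, so $a^2\le2\log(v/s^2)$. In all cases (25) gives the required upper bound. ∎

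### E. Converse in Theorems 3 and 4

Consider an $(M,\epsilon)$ code with $\mathrm{Var}\,\tau\le s^2$.

*Theorem 3.* Take $\Lambda$ as in (21), $b=Q^{-1}(\epsilon)$ and $H=H_{a,b}$. Put $n=\mu+a\sqrt v-\kappa\Lambda-1$, with $\kappa$ as in (4). By (4) and (22),
$$\mathsf P\big(\tau>n+\sqrt v(z-a)\big)>Q(z)-\epsilon\qquad\text{for }a\le z\le b\wedge\sqrt\Lambda.$$
If $a=b$, then $\tau$ is constant and exceeds $n$, as required.

Otherwise, integration gives $\mathbb E(\tau-n)_+^2\ge v\,\mathbb EH^2-\Delta$. Here $\Delta=0$ if $b\le\sqrt\Lambda$, and $\Delta=4ve^{-\Lambda/2}$ if $b>\sqrt\Lambda$. In the second case $\mathbb EH\ge\phi(|a|+1)/2$. So in both cases $\Delta<\min\{1,v(\mathbb EH)^2\}$. Since $s^2=v\,\mathrm{Var}\,H$, inequality (20) yields
$$(\mathbb E\tau-n)_+^2\ge v(\mathbb EH)^2-\Delta>0.$$
Hence $\mathbb E\tau\ge n+\sqrt v\,\mathbb EH-1$. ∎

*Theorem 4.* Take $\Lambda=3\log(\mu+3)+3\log^+(1/s)$, so that $e^{-\Lambda}\le\min\{s^2,\mu\}/\mu^3$. We have $\Psi_0(u)\le1+\sqrt{2\log^+(1/u)}$, so the lower bound is trivial if $\Lambda>\mu$.

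Assume $\Lambda\le\mu$, and put $\Gamma=\mu-\kappa\Lambda+\sqrt vZ$, with $\kappa$ as in (3). Then for all $t$,
$$\mathbb E(\tau-t)^+\ge\mathbb E(\Gamma-t)^+-O(\min\{s^2,\mu\}/\mu^2).$$
At $t=0$ this gives
$$\mathbb E\tau\ge\mathbb E\Gamma^+-O(1).\tag{26}$$
For $n\ge0$, integrate over $n\le t\le\mu+\sqrt{2v\Lambda}$. The omitted part of $\mathbb E(\Gamma-n)_+^2$ is at most $ve^{-\Lambda}$. By (20), there is a constant $\kappa'$ such that
$$\mathbb E(\Gamma-n)_+^2\le vu'+(\mathbb E\tau-n)_+^2,\qquad u'=(1+\kappa'/\mu)\,s^2/v.\tag{27}$$

We claim that $\mathbb E\tau\ge\mathbb E\Gamma+\sqrt v\,\Psi_0(u')-O(1)$. If $u'\ge1$, this follows from (26). Otherwise choose $n$ with $\mathrm{Var}(\Gamma\vee n)=vu'$, so that $\mathbb E(\Gamma\vee n)=\mathbb E\Gamma+\sqrt v\,\Psi_0(u')$. If $n<0$, use (26) again. If $n\ge0$, then (27) gives $(\mathbb E\tau-n)^+\ge\mathbb E(\Gamma-n)^+>0$, which implies the claim.

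Finally, the ratio $\mathrm{Var}\,H_{a,\infty}/\mathbb EH_{a,\infty}$ is bounded, since it is continuous and vanishes as $a\to\pm\infty$. By (6), $|\Psi_0'(u)|\le\kappa/u$. Hence $\Psi_0(s^2/v)-\Psi_0(u')=O(1/\mu)$, which completes the proof. ∎

### F. Proofs of the Corollaries

*Corollary 1.* The variance bound follows from Theorem 4, because $\Psi_0(u)>0$ for $u<1$.

For the limit law, put $f(z)=\mathsf P(\tau>\mu+z\sqrt v)-Q(z)$. Then $\int f=(\mathbb E\tau-\mu)/\sqrt v\le o(1)$. On $|z|\le\mu/\sqrt v$, inequality (4) with $\Lambda=\log(\mu+3)$ shows that the negative part of $f$ has integral $o(1)$. Below this range $f\ge0$, and above it $f\ge-Q$. Hence $\int|f|\to0$, which implies convergence in distribution.

*Corollary 2.* As $a\to\infty$, $\log\mathrm{Var}\,H_{a,\infty}\sim-a^2/2$. So $\Psi_0(u)\sim\sqrt{2\log(1/u)}$ as $u\to0$. Under the hypotheses, the remainder in Theorem 4 is $o(\sqrt{v\log(v/s^2)})$.

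*Corollary 3.* For $\log M\ge\ell C/2$, the ratio $\sigma^2\ell/v$ and the parameter $a$ are bounded. Theorem 3 then shows that the largest feasible $M$ has $\mu=\ell+O(\sqrt\ell)$. In that range,
$$\sqrt v=\sqrt{\ell V}/C+O(1),\qquad \sigma^2\ell/v=(1+O(\ell^{-1/2}))\,\sigma^2C^2/V.$$
The function $\Psi_\epsilon$ is locally Lipschitz on $(0,\infty)$, and for $\sigma=0$ its argument is exactly zero. Substituting in Theorem 3 gives the expansion.

*Corollary 4.* With $M=\lceil e^{\ell R}\rceil$ and $\epsilon=e^{-\ell E}$, we have $\mu=\ell\mu_E+O(1)$ and $v=\ell v_E+O(1)$, where
$$\mu_E=\frac RC+\frac E{C_1},\qquad v_E=\nu_0\frac RC+\nu_1\frac E{C_1}.$$
Take $\Lambda=2\gamma\ell$, with $\gamma\le1$. If $\mu_E+\sqrt{2\gamma v_E}+2\kappa\gamma<1$, then for large $\ell$ Theorem 1 gives $\mathsf P(\tau>\ell)\le e^{-\gamma\ell}$ and $\tau\le K_0\ell$.

Conversely, an almost-fixed-length code has $\mathbb E(\tau-\ell)^+\le K\ell e^{-\gamma\ell}$. For $E\ge2\gamma$, inequality (3) then forces $\mu_E+\sqrt{2\gamma v_E}-2\kappa\gamma\le1$.

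For small $\gamma$, the optimal exponent therefore satisfies $\mu_E+\sqrt{2\gamma v_E}=1+O(\gamma)$. This gives $E=C_1(1-R/C)+O(\sqrt\gamma)$. Substituting that estimate into $v_E$ gives the stated expansion. ∎
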